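# Tight Update/Query Tradeoffs for Linear Sketches, with Applications to Wavelet Tracking on Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream sketch has three costs: the number $S$ of counters it stores, the number $t$ it changes per update, and the number $q$ it reads per query. Search trees over a domain of size $N$, such as those of the Group-Count Sketch, balance the last two at $t\approx\log_q N$. We determine the optimal balance for linear sketches with $O(\log N)$-bit counters that must find an item holding 90% of the mass. For $\mathrm{polylog}\,N\le q\le S\le N$ and failure probability $\delta\le 1/3$, the optimal update cost is
$$\Theta\Big(\log_S N+\log\log_q N+\min\big\{\sqrt{\log_q(1/\delta)},\ \log_q N\big\}\Big).$$
The lower bound holds for all such $\delta$, and its last two terms hold even with unlimited memory. The upper bound holds if $\delta=0$ or $S\ge\min\{1/\delta,N\}^{\Omega(1)}$, and counts counter accesses rather than computation.

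The lower bound carries over to Haar wavelet synopses in any fixed dimension. For constant $\delta$, and $q$ above a fixed polynomial in $B$, $1/\epsilon$ and $\log N$, we meet it with a time-efficient algorithm that returns $B$ terms with error within $1+\epsilon$ of optimal.

## 1 Introduction

A monitor on a fast data stream can usually spare memory more easily than time. Cormode, Garofalakis and Sacharidis [6] made this point for wavelet synopses, and argued that space, update time and query time must be traded against one another. Their Group-Count Sketch (GCS) searches a tree over the wavelet coefficients. A larger degree gives fewer levels to update but more children to inspect, so a query budget of $q$ leads to about $\log_q N$ levels.

Is this tradeoff inherent, or is it a feature of tree search? Later work removed the tension for heavy hitters at update time $O(\log N)$ [16], but did not settle what is possible below that. The known update-time lower bounds for heavy hitters [15] decay with the space. They give only a constant when $S=N^{\Omega(1)}$, and also when the failure probability is constant. Thus they do not address the setting of [6], where memory is plentiful and queries must be fast.

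**Our Contributions.** We answer the question for linear sketches, on the basic task of finding one dominant item. The answer depends on a fourth parameter, the failure probability. With $q=\mathrm{polylog}\,N$ and $S=N^{\gamma}$, for any fixed $0<\gamma\le1$, it is as follows.

| Failure probability | Optimal counters changed per update |
|---|---|
| constant | $\Theta(\log\log N)$ |
| $1/\mathrm{poly}(N)$ | $\Theta(\sqrt{\log N/\log\log N})$ |
| $0$ | $\Theta(\log N/\log\log N)$ |

So the $\log_q N$ tradeoff of tree search is optimal for deterministic sketches. It can be improved quadratically with high probability, and exponentially with constant probability. To our knowledge, these are the first superconstant update lower bounds for this problem that hold with unlimited memory. They allow adaptive queries and counters in arbitrary abelian groups, which covers modular fingerprints and bit packing.

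The lower bounds also apply to wavelet synopses, and we match them for constant failure probability. For fixed dimension $d$ and polylogarithmic $B$ and $1/\epsilon$, our algorithm updates in $O(\log N/\log\log N)$ time with polylogarithmic space, or in $O(\log\log N)$ time with space $N^{\gamma}$. Queries take polylogarithmic time. By comparison, sketching the standard Haar coefficients as in [6] makes $\Theta(\log^d N)$ coefficient updates per item, before any search structure is maintained. Our guarantee is relative to the optimal error and needs no "small-$B$" assumption. It extends to one-dimensional histograms, a direction raised in [6].

There are two restrictions. First, our sketch for very small $\delta$ uses a fully random hash function and exhaustive decoding. Second, the lower bounds concern linear sketches. A nonlinear structure can store the vector and keep its entries in linked lists by binary magnitude, and then both operations take constant time. Our results therefore also show that linearity, which is free in terms of space under the assumptions of [17], has a cost in time.

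## 2 Preliminaries

### 2.1 Stream Model and Linear Sketches

The stream defines a vector $a\in\mathbb Z^N$ through updates $a_i\leftarrow a_i+u$ of either sign. We take $N$ to be a sufficiently large power of two, write $n=\log N$ (logarithms are binary), and assume $\|a\|_1\le N^6$ at query time.

A *linear sketch* has $S$ counters, also called *rows*. Row $r$ holds an element of an abelian group $G_r$ of order at most $2^\omega$, where $\omega=O(\log N)$. Each item $i$ has a *column* $v_i\in G=\prod_rG_r$ with at most $t$ nonzero components, and we say that $i$ *touches* these rows. The state is $Aa=\sum_ia_iv_i$. A query is a decision tree that reads at most $q$ counters. The groups, columns and tree may depend on random coins. On each fixed valid input, the query must fail with probability at most $\delta$.

In this model the coins and all computation are free. When we claim a *time* bound, we use a word RAM with unit-cost multiplication in $GF(2^n)$ and leading-zero count, and all hash seeds are stored.

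For a set $P$ of rows, $G_P$ is the subgroup supported on $P$, and $g^P$ is the projection of $g$ onto it. The *density* of a row is the fraction of all items that touch it.

### 2.2 Haar Wavelet Basics

For wavelets, the $N$ items form a $d$-dimensional grid with equal sides, and $d$ is fixed. Identify items with $n$-bit strings. We use three properties shared by the standard and nonstandard orthonormal Haar bases.

1. Each basis vector $\psi$ is supported on a dyadic box of some size $2^k$, where its entries are $\pm2^{-k/2}$.
2. This box is an affine subspace of $\mathbb F_2^n$, and the sign is $(-1)^{\ell(i)}$ for an affine function $\ell$.
3. Each item lies in the supports of $O(n^d)$ basis vectors.

We write $w_\psi=\langle a,\psi\rangle$, and $E_B$ for the least $\ell_2$ error of a $B$-term approximation of $a$.

## 3 Problem Formulation and Overview of Approach

In the *dominant-item problem*, some $i^*$ satisfies $|a_{i^*}|\ge0.9\|a\|_1>0$, and the query must return $i^*$. In the *synopsis problem*, the query must return a combination $f$ of at most $B$ Haar vectors with $\|a-f\|_2\le(1+\epsilon)E_B$, where $0<\epsilon\le1$.

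**Theorem 1.** *Fix $\gamma\in(0,1]$ and a sufficiently large constant $C$. Let $\log^CN\le q\le S\le N$ and $0\le\delta\le1/3$, and put*
$$\tau=\log_SN+\log\log_qN+\min\{\sqrt{\log_q(1/\delta)},\ \log_qN\}.$$

*(a) Every linear sketch for the dominant-item problem has $t=\Omega(\tau)$. The last two terms are lower bounds regardless of space.*

*(b) If $\delta=0$ or $S\ge\min\{1/\delta,N\}^\gamma$, some linear sketch has $t=O(\tau)$.*

**Theorem 2.** *Fix $d$ and either Haar basis.*

*(a) The lower bounds of Theorem 1(a) hold for the synopsis problem, already for $B=\epsilon=1$.*

*(b) There is a constant $C_d$ such that, if $(B\log N/(\epsilon\delta))^{C_d}\le q\le S\le N$, a linear sketch solves the synopsis problem with space $O(S)$, query time $O(q)$ and update time $O(\log_SN+\log\log_qN)$.*

**Our Approach.** The three terms of $\tau$ arise as follows.

– *Deep groups have little noise.* Suppose we know $b$ bits of a hash of $i^*$. The group with this prefix holds little other mass, so a few weighted counters reveal $\Omega(b)$ more bits. This is the adaptive measurement idea of Indyk, Price and Woodruff [12]. With nested groups, we can maintain all the measurements that it might request. The prefix grows geometrically until the space limits it, which gives the first two terms.

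– *Rare collisions limit early progress.* With probability $\delta$, about $\log(1/\delta)/b$ large items share the prefix, and we spend that many counters to separate them. For small $b$, it is cheaper to learn $\log q$ bits per counter deterministically. Balancing the two methods gives the square root.

– *Small noise hides most of each counter.* For the lower bounds, we add noise that prevents the query from exploiting the precision of its counters. For small $\delta$, we then replace this noise by only $O(t)$ large items, each taken from a set of density $q^{-O(t)}$. A random input has such a form with probability $q^{-O(t^2)}$.

## 4 Our Solution: Nested Groups with Weighted Counters

### 4.1 Dominant Items at Any Confidence Level

**Digit Tables.** For a map $c$ on items, keep the sum of the $a_i$ for each value of $c(i)$. The largest sum in absolute value is at $c(i^*)$, as in [7].

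Split any label of $b\le n$ bits into digits of $\lfloor\frac12\log q\rfloor$ bits, and keep one such table per digit. This recovers the label of $i^*$ with update cost $O(1+b/\log q)$, using at most $q/2$ counters. With the label $i$ itself, we obtain $\delta=0$ and $t=O(\log_qN)$. It remains to treat $\log_q(1/\delta)\le(\log_qN)^2$.

**Lemma 1.** *If $U\ge\max\{s,145\}$, there is a matrix $\Phi\in\{1,\dots,U\}^{8s\times U}$ with $\|\Phi f\|_\infty\ge\frac12\|f\|_\infty$ for every $2s$-sparse real vector $f$.*

*Proof.* Choose the entries independently and uniformly. For fixed $f$ with $\|f\|_\infty=1$, each row satisfies $|\Phi_rf|<1$ with probability at most $2/U$. At most $(9sU^2)^{2s}$ such sparse vectors lie on the grid of spacing $1/(4sU)$. Since
$$(9sU^2)^{2s}(2/U)^{8s}=(144s/U^2)^{2s}<1,$$
some $\Phi$ has $\|\Phi f\|_\infty\ge1$ on all of them. Rounding a general $f$ to the grid changes $\Phi f$ by at most $1/2$ in each coordinate. ∎

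**The Sketch.** Put $\lambda=\log(1/\delta)$ and
$$b_{\max}=\lfloor\tfrac12\log S\rfloor,\qquad b_0=\min\big\{b_{\max},\ \lceil\max(\log q,\sqrt{\lambda\log q})\rceil\big\}.$$
Let $h$ be a random function from items to $b_{\max}$-bit strings. Digit tables recover the first $b_0$ bits of $h(i^*)$.

The *levels* start at $b=b_0$ and follow $b\mapsto\min\{b_{\max},b+\lfloor b/8\rfloor\}$. A level $b<b_{\max}$ has one *digit* $c(i)$, namely the bits of $h(i)$ up to the next level. The last level has $O(\log_SN)$ digits, which are the blocks of $\lfloor b/8\rfloor$ bits of $i$ itself.

At level $b$, put $U=2^{\lfloor b/8\rfloor}$ and $s=\lceil4\lambda/b\rceil+1$. Lemma 1 applies because $q\ge\log^CN$. For each $b$-bit prefix and each digit $c$, store $\Phi z$, where $z_k$ is the sum of the $a_i$ with that prefix and with $c(i)=k$.

The query descends through the levels. For each digit it finds an $s$-sparse $z'$ minimizing $\|\Phi z-\Phi z'\|_\infty$, and takes the position of the largest $|z'_k|$ as the value of the digit.

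*Proof of Theorem 1(b).* Scale so that $\|a\|_1=1$. At level $b$, put $\theta=2^{-b/2}$. Let $X$ be the sum of $\min\{|a_i|/\theta,1\}$ over the items $i\ne i^*$ that share the prefix of $i^*$. Its terms are independent and lie in $[0,1]$, and $\mathbb EX\le2^{-b/2}$. By the Chernoff bound,
$$\Pr[X\ge s]\le(e2^{-b/2}/s)^s\le2^{-bs/4}\le\delta2^{-b/4}.$$
These probabilities sum to at most $\delta$ over the levels.

If $X<s$, write $z=z^{\rm head}+z^{\rm tail}$, where the head collects $i^*$ and the items larger than $\theta$. The head is $s$-sparse, and $\|\Phi z^{\rm tail}\|_\infty\le Us\theta\le2^{-b/4}$. Lemma 1 gives $\|z'-z^{\rm head}\|_\infty\le4\cdot2^{-b/4}<0.1$. The head has magnitude at least $0.8$ at $c(i^*)$ and at most $0.1$ elsewhere, so the digit is correct.

The levels grow geometrically, so the update cost is
$$O\Big(1+\frac{b_0}{\log q}+\log\frac{b_{\max}}{b_0}+\frac\lambda{b_0}+\log_SN\cdot\Big(1+\frac\lambda{\log S}\Big)\Big).$$
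This is $O(\tau+\log_SN\cdot\log_S(1/\delta))$. If $S\ge\delta^{-\gamma}$, the last product is $O(\log_SN)$. If $S\ge N^\gamma$, it is $O(\log_q(1/\delta)/\log_qN)=O(\sqrt{\log_q(1/\delta)})$. So $t=O(\tau)$ in both cases. The space is at most $q/2+t\sqrt S\le S$, and the query reads at most $q/2+t\le q$ counters. ∎

### 4.2 Time-Efficient Wavelet Tracking

**Locating Large Entries.** When $\delta$ is not very small, a ratio of two counters can replace exhaustive decoding. Identify items with $GF(2^n)$, and let $h(i)=\alpha i+\beta$ for uniform $\alpha,\beta$. Let $\sigma(i)=\pm1$ be given by the first bit of an independent random cubic polynomial evaluated at $i$. These signs are four-wise independent, and their exponent is a quadratic function of the bits of $i$.

For parameters $8\le b_0\le b_{\max}\le n$, define levels and digits as above. For each prefix, store $C_0=\sum\sigma(i)a_i$ and, for each digit $c$, also $C_c=\sum\sigma(i)c(i)a_i$. The sums range over the items with that prefix. The query starts from every $b_0$-bit prefix and obtains each digit by rounding $C_c/C_0$, abandoning a path if this gives no valid digit. We call this structure a *locator*. Its update time is $O(\log(b_{\max}/b_0)+n/b_{\max})$.

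**Lemma 2.** *The locator lists at most $2^{b_0}$ items. A fixed item with $a_i^2\ge\phi\|a\|_2^2>0$ is missed with probability at most $40n2^{-b_0/2}/\phi$.*

*Proof.* Consider the group of $i$ at level $b$. The quantities $C_0-\sigma(i)a_i$ and $C_c-c(i)C_0$ have second moments at most $2^{-b}\|a\|_2^2$ and $2^{-b/2}\|a\|_2^2$. Except with probability $20\cdot2^{-b/2}/\phi$, their magnitudes are below $|a_i|/2$ and $|a_i|/4$, respectively. Then $C_c/C_0$ rounds to $c(i)$. There are at most $2n$ digits. ∎

**Sketching in the Data Domain.** Let $F$ be a power of two that exceeds a sufficiently large multiple of $n^{d+1}$, with $F^{56}\le S$. Let $U_0$ contain all items. For $1\le j\le n$, let $U_j$ contain the items for which an independent copy of $h$ has its first 1 in position $j$. This is a pairwise independent sample of rate $2^{-j}$. We keep two structures.

- For each $j$, a locator for $a$ restricted to $U_j$, with $2^{b_0}=F^{28}$ and $b_{\max}=\lfloor\frac12\log S\rfloor$.
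- For independent samples $U'_j$ of the same kind, a one-row Count-Sketch $D_j$ [5] of $a$ restricted to $U'_j$. It has $W=F^{33}$ buckets and uses fresh copies of $h$ and $\sigma$.

An item belongs to at most two samples of each kind, so an update costs $O(1)$ locator updates.

Any counter of the sketch of a Haar vector can be computed in time $\mathrm{poly}(n)$. Indeed, box, sample and bucket membership are affine conditions, and each bit of a digit is affine. The counter is thus a combination of $O(n)$ sums of $(-1)^Q$, with $Q$ quadratic, over an affine subspace. Each such sum can be evaluated in $O(n^3)$ time [9]. We can therefore subtract a sparse Haar expansion from the sketch at query time.

**Lemma 3.** *Let $\rho$ be a fixed real vector. From its sketch, in time $\mathrm{poly}(F)$ and with probability at least $1-5/F$, we obtain $\|\rho\|_2^2$ within a factor 2, and a sparse vector that approximates every $\langle\rho,\psi\rangle$ within $2\|\rho\|_2/F$.*

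*Proof.* We may assume $\|\rho\|_2=1$. The *candidates* are the Haar vectors whose support contains an item listed by some locator. There are at most $F^{29}$ of them.

Suppose $|\langle\rho,\psi\rangle|>2/F$ and $\psi$ has support size $2^k$. Let $\Omega$ be the part of the support where $|\rho_i|\ge2^{-k/2}/F$. The rest contributes at most $1/F$ to the inner product, so Cauchy–Schwarz gives $|\Omega|\ge2^k/F^2$. Take $j=\max\{0,k-5\log F\}$. By the Chebyshev and Markov inequalities, except with probability $2F^{-3}$, the sample $U_j$ meets $\Omega$ and carries energy at most $F^32^{-j}$. An item of $\Omega\cap U_j$ then holds an $F^{-10}$ fraction of that energy, and Lemma 2 misses it with probability at most $F^{-3}$. There are at most $F^2$ such $\psi$, so all are candidates except with probability $3/F$.

For a candidate with support size $2^k$, take $j=\max\{0,k-\log W\}$ and use the unbiased estimate $2^j\langle D_j\rho,D_j\psi\rangle$. The variance due to sampling is at most $(2^j-1)2^{-k}\le1/W$. The variance due to hashing is at most
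$$4^j\cdot\frac2W\,\mathbb E\big[\|\rho|_{U'_j}\|_2^2\,\|\psi|_{U'_j}\|_2^2\big]\le\frac{2}{W}(1+2^{j-k})\le\frac4W.$$
The candidates are independent of these estimates. Hence all estimates are within $2/F$, except with probability $5F^{31}/W\le1/F$. Non-candidates are given the value 0. Finally, $\|D_0\rho\|_2^2$ has mean 1 and variance at most $2/W$. ∎

**From Additive to Relative Error.** We apply Lemma 3 to successive residuals. A random rounding threshold keeps these residuals independent of the hash functions. Choose $\theta$ uniformly from $F$ equally spaced points of $[1/4,1/2)$. For each power of two $\lambda$, define
$$Q_\lambda(c)=\mathrm{sign}(c)\,\lambda\lfloor|c|/\lambda+\theta\rfloor,\qquad\rho_\lambda=a-\sum_\psi Q_\lambda(w_\psi)\psi.$$
Then $|c-Q_\lambda(c)|\le\min\{|c|,\lambda\}$, so $\|\rho_\lambda\|_2^2\le B\lambda^2+E_B^2$. Also $Q_\lambda(c)=0$ whenever $|c|\le\lambda/2$.

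Start at $\lambda=2N^6$, where $Q_\lambda(w)=0$. Given $Q_\lambda(w)$, apply Lemma 3 to $\rho_\lambda$, and proceed as follows.

1. If $Q_\lambda(w)$ has more than $5B/\epsilon^2$ nonzeros, or the estimated energy of $\rho_\lambda$ exceeds $16B\lambda^2/\epsilon^2$, return $\hat w=Q_\lambda(w)$.
2. Otherwise, add the estimated coefficients to $Q_\lambda(w)$, apply $Q_{\lambda/2}$, and halve $\lambda$.
3. Once $\lambda<N^{-1/2}/4$, round each coefficient to the nearest multiple of its $2^{-k/2}$ and return the result, which is exactly $w$.

*Proof of Theorem 2(b).* Given $\theta$, the $O(n)$ vectors $\rho_\lambda$ are fixed. So Lemma 3 holds for all of them except with probability $O(n/F)$.

Either stopping condition in step 1 implies $E_B^2\ge B\lambda^2/\epsilon^2$. Hence, provided step 2 always computes $Q_{\lambda/2}(w)$ correctly,
$$\|w-\hat w\|_\infty\le\epsilon E_B/\sqrt B.\tag{1}$$

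In step 2 we have $\|\rho_\lambda\|_2^2\le32B\lambda^2/\epsilon^2$. So the estimates have error at most $\zeta\lambda$, where $\zeta=12\sqrt B/(\epsilon F)$, and we take $F$ large enough that $\zeta\le1/8$. Moreover, at most $m=2053B/\epsilon^2$ coefficients have $|w_\psi|\ge\lambda/8$: at most $5B/\epsilon^2$ with $Q_\lambda(w_\psi)\ne0$, and at most $2048B/\epsilon^2$ others.

Smaller coefficients are correctly rounded to zero. A larger one is rounded correctly unless $2|w_\psi|/\lambda+\theta$ is within $2\zeta$ of an integer, which has probability $O(\zeta)$. The set of scales with at most $m$ such coefficients does not depend on $\theta$. A union bound over those scales gives failure probability $O(nm\zeta)$.

Choose $F=\Theta(q^{c})$ for a small constant $c>0$. The query time is then $O(q)$, the space is $O(S)$, and the update time is as claimed. For large $C_d$, the failure probability is at most $\delta$.

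It remains to choose the synopsis. Let $\hat a$ have coefficients $\hat w$, and let $\mathcal F$ be any family of $B$-term expansions. Let $f$ and $f^*$ be the members of $\mathcal F$ closest to $\hat a$ and to $a$. Since $f-f^*$ has at most $2B$ terms, (1) gives
$$\|a-f\|_2^2-\|a-f^*\|_2^2\le2\langle a-\hat a,f^*-f\rangle\le3\epsilon E_B\big(\|a-f\|_2+\|a-f^*\|_2\big).$$
As $E_B\le\|a-f^*\|_2$, we get $\|a-f\|_2\le(1+3\epsilon)\|a-f^*\|_2$. When $\mathcal F$ contains all $B$-term expansions, $f$ keeps the $B$ largest entries of $\hat w$. Rescaling $\epsilon$ completes the proof. ∎

**Histograms.** A one-dimensional histogram with $B$ buckets has at most $Bn+1$ Haar terms, so the last paragraph applies with that budget. The vector $\hat a$ has $O(m)$ constant pieces. Some optimal histogram for it has boundaries only between pieces, because for fixed bucket values the cost is linear in a boundary's position within a piece. Dynamic programming [14] then finds a $(1+\epsilon)$-optimal $B$-bucket histogram within the bounds of Theorem 2(b), after enlarging $C_d$.

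## 5 Lower Bounds

We give input distributions that do not depend on the coins, and bound the error for every fixing of the coins. We may assume $1\le t\le\log N$, since $\tau=O(\log N)$. As $q\ge\log^2N$, every quantity that is $O(\log N)$, including $t+1$ and $\omega$, is below $q$. After untouched rows are discarded, at most $tN$ rows remain.

### 5.1 Constant Failure Probability

For a random $Z\in G$ and a fixed $g\in G$, define the *visibility*
$$\mathrm{vis}_Z(g)=\max_f|\mathbb Ef(Z+g)-\mathbb Ef(Z)|,$$
where $f$ ranges over $\{0,1\}$-valued decision trees that read at most $q$ counters. These trees are closed under shifts of their input. Hence visibility is subadditive, is unchanged by $g\mapsto-g$, and does not increase when independent noise is added to $Z$.

**Lemma 4.** *Let $M\ge q^4$ and $|G_P|\le2^{M^2}$. Let $U$ be a set of items such that every row outside $P$ touched by an item of $U$ has density at most $M^{-6}$. For an integer $u$, let $Z=u\sum_j\xi_jv_j$, where the $\xi_j$ are independent Poisson variables of mean $M^6/N$. Then*
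$$\frac1N\sum_{i\in U}\mathrm{vis}_Z(uv_i^P)\le\frac2M.$$

*Proof.* For $j\in U$, mark each of the $\xi_j$ copies of $j$ independently with probability $M^{-2}$. The marked counts $\xi'_j$ are Poisson with mean $\mu=M^4/N$, and are independent of the unmarked counts. Obtain $\tilde Z$ from $Z$ by replacing the marked part with its projection $Z'=u\sum_{j\in U}\xi'_jv_j^P$.

A tree behaves identically on $Z$ and $\tilde Z$ unless, on $Z$, it reads a row outside $P$ touched by a marked copy. The number of copies touching any relevant row is Poisson with mean at most 1. The maximum of these numbers has expectation at most $\ln(tN)+e-1\le q$. The run on $Z$ is independent of the marks, so the two runs differ with probability at most $q^2/M^2$. The same holds after any fixed shift. Therefore
$$\mathrm{vis}_Z(uv_i^P)\le2q^2/M^2+d_i,$$
where $d_i$ is the total variation distance between $Z'$ and $Z'+uv_i^P$.

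For $i\in U$, the Poisson distribution satisfies $\Pr[Z'+uv_i^P=z]=\mathbb E[\xi'_i1_{Z'=z}]/\mu$. So there are signs $s_i(z)$ with $2\mu d_i=\mathbb E[s_i(Z')(\xi'_i-\mu)]$. Summing over $i$ gives
$$2\mu\sum_{i\in U}d_i\le\mathbb E\max_{z\in G_P}\sum_{i\in U}s_i(z)(\xi'_i-\mu).$$
For each $z$ and $0<\theta\le1$, the inner sum has moment generating function at most $e^{M^4\theta^2}$ at $\theta$. Taking $\theta=1/M$, the expected maximum is at most $(M^2+M^4\theta^2)/\theta=2M^3$. Thus $\frac1N\sum_id_i\le1/M$. Finally, $2q^2/M^2\le1/M$. ∎

**Lemma 5.** *Let $V_0,\dots,V_L$ be i.i.d. in a finite abelian group $G'$, let $K$ be an integer, and put $X=\sum_{k=0}^LK^{L-k}V_k$. Then $I(V_0;X)\le\log|G'|/(L+1)$.*

*Proof.* Put $X_j=\sum_{k\ge j}K^{L-k}V_k$. By the chain rule,
$$\log|G'|\ge\sum_jI(V_j;X\mid V_0,\dots,V_{j-1})=\sum_jI(V_j;X_j).$$
The pair $(V_0,X)$ is distributed as $(V_j,K^jX_j+Y)$ for an independent $Y$. By data processing, each summand is at least $I(V_0;X)$. ∎

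**Theorem 3.** *For $\delta\le1/3$, we have $t=\Omega(\log\log_qN)$ regardless of space, and $t=\Omega(\log_SN)$. Both bounds hold even for nonnegative inputs.*

*Proof.* Let $M_1$ be the least power of two that is at least $q^4$, and put $M_{l+1}=M_l^6$ and $K_l=M_l^7$. Let $H$ be the largest index with $M_H\le N$. We may assume that $\log_qN$ is large, so $H=\Theta(\log\log_qN)$.

*The input.* Give weight $N$ to a uniform item $i$. For each $l\le H$ and each power of two $u$ with $1\le u\le N/K_l$, add independent noise as in Lemma 4 with $M=M_l$. The expected noise mass is at most $4N/M_1$, so $i$ is dominant with probability $1-o(1)$. Let $Z$ be the sketch of all the noise.

*Blocks of rows.* Let $P_l$ be the set of rows of density above $1/M_l$, and let $P_0=\emptyset$. Then $|P_l|\le tM_l$. Let $U_l$ be the set of items that touch no row of $P_{l+1}\setminus P_l$. Lemma 4 applies to $(M_l,P_l,U_l)$.

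For $j\in U_l$, let $l'<l$ be the largest positive index with $j\in U_{l'}$, or 0 if there is none. Define $R_l(j)$ as the set of rows of $P_l\setminus P_{l'}$ touched by $j$. For $j\notin U_l$, put $R_l(j)=\emptyset$. Let $V_l(j)$ be the projection of $v_j$ onto $R_l(j)$. The blocks of one item are disjoint, so
$$\sum_{l\le H}\mathbb E|R_l(i)|\le t,\qquad\sum_{l\le H}\Pr[i\notin U_l]\le t.\tag{2}$$
A nonzero $V_l(j)$ equals $v_j^{P_l}-v_j^{P_{l'}}$. Hence, for uniform $j$ and any power of two $1\le u\le N/K_l$, Lemma 4 and subadditivity give
$$\mathbb E\,\mathrm{vis}_Z(uV_l(j))\le\sum_{k\le l}2/M_k\le4/M_1.\tag{3}$$

*Adding invisible terms.* Fix $h\le H$. For each $l\le h$, put $L=\lfloor\log_{K_l}N\rfloor$. Draw $i_1,\dots,i_L$ independently and uniformly among the items with the same $R_l$ as $i$, using fresh draws for each $l$. Set
$$W_l=\sum_{k=1}^L(N/K_l^k)V_l(i_k),\qquad X_l=NV_l(i)+W_l.$$
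Each $i_k$ is marginally uniform and independent of $Z$. By (3), adding $\sum_{l\le h}W_l$ to the state changes the success probability by at most $4H\log N/M_1=o(1)$.

Put $Y=Z+\sum_{l\le h}X_l$. If $i\in U_h$, the modified state is $Y+N(v_i-v_i^{P_h})$.

*Bounding the information.* Listing the rows of $R_l(i)$ shows that its entropy is at most $1+O(\mathbb E|R_l(i)|\log M_l)$. Given this block, Lemma 5 shows that $X_l$ reveals at most
$$|R_l(i)|\,\omega/(L+1)=O(|R_l(i)|\log M_l)$$
bits about $i$. The pairs $(R_l(i),X_l)$ are independent given $i$, so
$$I(i;Y)\le h+O\Big(\sum_{l\le h}\mathbb E|R_l(i)|\log M_l\Big).$$

Run the query on $Y$. Let $\mathcal E$ consist of its output and all items that touch a row outside $P_h$ that it reads. Then $|\mathcal E|/N\le2q/M_h\le M_h^{-1/2}$. Fano's inequality gives
$$\Pr[i\in\mathcal E]\le2(I(i;Y)+1)/\log M_h.$$
If $i\in U_h$ and $i\notin\mathcal E$, the run on the modified state is the same as on $Y$, and its output is not $i$. The success probability is therefore at most
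$$\Pr[i\notin U_h]+O\Big(\sum_{l\le h}6^{l-h}\,\mathbb E|R_l(i)|\Big)+o(1).$$
Averaging over $h$ and using (2) gives $O(t/H)+o(1)$. Thus $t=\Omega(H)$.

*The space bound.* Use a single level, with $M_1$ the least power of two that is at least $S^4$, with $P_1$ containing all rows and $U_1$ all items. The same argument gives $I(i;Y)=O(t\log S)$. Now $\mathcal E$ is just the output, so the success probability is $O(t\log S/\log N)+o(1)$. ∎

### 5.2 Small and Zero Failure Probability

We need three facts about finite abelian groups. Given elements $g_j$ indexed by a list $X$, let $\|g\|_X$ be the least $\ell_1$ norm of an integer vector $u$ with $g=\sum_{j\in X}u_jg_j$. It is infinite if there is no such $u$.

The first fact is that, after discarding outliers, a small random sample generates everything cheaply.

**Lemma 6.** *Let $(g_i)_{i\in I}$ lie in a group of order below $2^D$. There is $J\subseteq I$ with $|J|\ge|I|/2$ such that a list $X$ of $M$ independent uniform members of $J$ satisfies $\|g_i\|_X\le D^2$ for all $i\in J$, with probability at least $1-2D^2/M$.*

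*Proof.* Any $D$ elements satisfy a nontrivial relation with coefficients in $\{0,\pm1\}$, by the pigeonhole principle on subset sums. So among any $M+1$ elements, fewer than $D$ have norm above $D$ with respect to the others. By symmetry, for any $J$ and an independent uniform $i\in J$, we have $\Pr[\|g_i\|_X>D]\le D/M$.

Call $X$ *typical* for $J$ if $\|g_i\|_X>D$ for at most a $1/(2D)$ fraction of $J$. By Markov's inequality, a random $X$ is typical with probability at least $1-2D^2/M$.

Start with $J=I$. While there are a typical $X$ and a *witness* $i\in J$ with $\|g_i\|_X>D^2$, delete from $J$ all members whose $X$-norm exceeds $D$. If there were $D$ steps, their witnesses would satisfy a relation as above. The earliest witness in the relation would be a signed sum of fewer than $D$ later ones, each of norm at most $D$ for its $X$. This is a contradiction. So the process stops with $|J|\ge(1-\frac1{2D})^D|I|\ge|I|/2$, and then every typical $X$ has the required property. ∎

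The second fact is that $p$ counters distinguish only $K^{O(p)}$ classes at relative precision $1/K$.

**Lemma 7.** *Let $(g_i)_{i\in J}$ lie in a group of order at most $2^{p\omega}$. Let $x=N^5$, and let $2\le K\le N$ be a power of two. Some $I\subseteq J$ with $|I|\ge K^{-O(p)}|J|$ has $\|x(g_i-g_{i'})\|_J\le x/K$ for all $i,i'\in I$.*

*Proof.* Let $\mathcal B(r)$ be the ball of radius $r$ in this norm, and put $L=\lfloor\log_{8K}x\rfloor$. Some $r=(8K)^k$ with $k<L$ satisfies
$$|\mathcal B(8Kr)|/|\mathcal B(r)|\le2^{p\omega/L}=K^{O(p)}.$$
Put $y=4Kr$, which divides $x$. Take a maximal family of disjoint translates $yg_i+\mathcal B(r)$. They lie in $\mathcal B(8Kr)$, so there are at most $K^{O(p)}$ of them. Every $yg_i$ is within $2r$ of one of their centers. The largest resulting class has diameter at most $4r=y/K$. Multiply by $x/y$. ∎

The third fact is that any combination can be moved onto $O(t)$ elements, up to a small remainder.

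**Lemma 8.** *Let $g_1,\dots,g_m$ lie in a group of order at most $2^{t\omega}$, and let $s=\lfloor t\omega/n\rfloor+1\le m$. There is a set $T$ of $s$ positions with the following property. For every $u\in\mathbb Z^m$, some $u'\in\mathbb Z^m$ satisfies $\sum u'_kg_k=\sum u_kg_k$, with $|u'_k|\le mN$ off $T$ and $|u'_k|\le\|u\|_1+mN$ on $T$.*

*Proof.* Call an integer relation among the $g_k$ *short* if its coefficients have magnitude at most $N$. Let $V\subseteq\mathbb R^m$ be the span of the short relations. Since $N^s>2^{t\omega}$, any $s$ positions support a nonzero short relation. So $\mathbb R^m/V$ has dimension below $s$.

Among the images of the unit vectors, choose a basis of maximum volume, and pad its index set to obtain $T$. By Cramer's rule, each image has coefficients in $[-1,1]$ in this basis. Hence $u=f+\zeta$, where $f$ is supported on $T$, $\|f\|_\infty\le\|u\|_1$ and $\zeta\in V$. Expand $\zeta$ in a basis of short relations and round the coefficients. This gives an integer relation $z$ with $\|\zeta-z\|_\infty\le mN$. Take $u'=u-z$. ∎

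**Theorem 4.** *There is a constant $c_0>0$ such that, regardless of space, $t\le c_0\log_qN$ implies $\delta\ge q^{-O(t^2)}$.*

*Proof.* Set $D=q^2$, $M=q^6$, $\beta=q^{-10}$ and $x=N^5$. Let $K$ be the least power of two that is at least $q^{10}$, put $\Delta=x/K$, and let $s=O(t)$ be as in Lemma 8. Since $t\ge1$, a small $c_0$ ensures $q^{14}\le N$.

*Step 1: a large set of similar items.* Begin with all items and $P_0=\emptyset$. Stage $c=1,2,\dots$ proceeds as follows.

1. While some unselected row is touched by more than a $\beta$ fraction of the current items, select it and discard the items that do not touch it. If $c>1$ and no row was selected, stop. Otherwise, let $P_c$ be the set of all rows selected so far.
2. Apply Lemma 6 to the vectors $v_i^{P_c}$, obtaining $J_c$.
3. Apply Lemma 7 to the vectors $v_i^{P_c\setminus P_{c-1}}$, $i\in J_c$, and keep the resulting subset.

Surviving items touch every selected row. So at most $t$ rows are selected, and at most $t+1$ stages are completed. Let $I$ and $P$ be the final sets of items and rows. Each row is charged in Lemma 7 only once, so
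$$|I|\ge N\beta^t2^{-t-1}K^{-O(t)}=Nq^{-O(t)}\ge q$$
for small $c_0$. Moreover:

(∗) A row outside $P_c$ is touched by at most a $2\beta$ fraction of $J_c$. A row outside $P$ is touched by at most a $\beta$ fraction of $I$.

Let $\|\cdot\|$ be the norm on $G_P$ defined by all the generators $v_j^{P_c}$ with $j\in J_c$, over all $c$. The sets $J_c$ are nested, so for $j\in J_c$ the vector $v_j^{P_c}-v_j^{P_{c-1}}$ has norm at most 2. Summing the guarantees of Lemma 7 over the stages gives
$$\|x(v_i^P-v_{i'}^P)\|\le2q\Delta\qquad\text{for all }i,i'\in I.\tag{4}$$

*Step 2: a nearly invariant ball.* Let $\mathcal B(r)$ now denote the balls of $\|\cdot\|$. Since $|G_P|<2^{q^2}$, some $r\in\{0,s\Delta,\dots,(q^3-1)s\Delta\}$ satisfies
$$|\mathcal B(r+s\Delta)|\le2^{1/q}|\mathcal B(r)|.$$
Hence a uniform element of $\mathcal B(r)$, shifted by any element of norm at most $s\Delta$, is within total variation distance $1/q$ of uniform on $\mathcal B(r+s\Delta)$. Note that $r\le q^4\Delta$.

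*Step 3: constructing an input.* Fix $i_0\in I$, and draw the following independently:

- a uniform $i\in I$;
- a *pool* $j_1,\dots,j_m$, consisting of $M$ uniform members of each $J_c$, so that $m\le q^7$;
- a uniform $y_0\in\mathcal B(r)$;
- uniform integer vectors $b\in[0,N^3)^N$ and $\eta\in[0,\Delta)^s$.

Call the pool *good* if, for each $c$, its part from $J_c$ satisfies the conclusion of Lemma 6 and touches no row of $P\setminus P_c$. By (∗), this has probability $1-O(1/q)$. For a good pool, each $v_{j_k}^P$ has norm at most 1. Also, every $g$ of finite norm is a combination of these vectors with coefficients of total magnitude at most $D^2\|g\|$.

Apply this to $g=y_0+x(v_{i_0}^P-v_i^P)$, which has norm at most $2q^4\Delta$ by (4). Then apply Lemma 8 to the vectors $v_{j_k}^P$. We obtain a set $T$, *depending only on the pool*, and a representation $g=\sum_ku'_kv_{j_k}^P$. Here $|u'_k|\le3q^8\Delta$ on $T$ and $|u'_k|\le mN$ off $T$. We choose $u'$ as a function of $i$, $y_0$ and the pool. Indexing $\eta$ by $T$, define
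$$a=b+xe_i+\sum_ku'_ke_{j_k}+\sum_{k\in T}\eta_ke_{j_k}.$$

*Step 4: the query usually fails on $a$.* Put
$$y=y_0+\sum_{k\in T}\eta_kv_{j_k}^P,\qquad\Gamma=Ab+xv_{i_0}^P+y.$$
The states $Aa$ and $\Gamma$ agree on $P$, and on every row touched by neither $i$ nor a pool item.

Condition on $i$, a good pool and $\eta$. By Step 2, $y$ is within distance $1/q$ of uniform on $\mathcal B(r+s\Delta)$. At a cost of $1/q$ in probability, we may therefore replace $\Gamma$ by a state independent of $i$ and the pool. On such a state, the query outputs $i$ with probability at most $1/|I|$. By (∗), it reads a row outside $P$ touched by $i$ or the pool with probability at most $2\beta q(m+1)$.

If neither event occurs, the query runs identically on $Aa$ and does not output $i$. So with probability $1-O(1/q)\ge1/2$, the pool is good and the query on $a$ misses $i$.

*Step 5: removing the dependence on the sketch.* Let $\nu$ be the distribution of
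$$b'+xe_i+\sum_{k=1}^s\eta'_ke_{j'_k},$$
where all parameters are independent and uniform in the following integer ranges:
$$i,j'_k\in[N],\qquad|\eta'_k|\le4q^8\Delta,\qquad b'\in[-N^2,N^3+N^2)^N.$$
This distribution does not depend on the coins. Its inputs are valid and have $i$ dominant, because the other terms have mass at most $2N^4+4x/q$.

The input of Step 3 has this form. The items $j'_k$ are the pool items in $T$, with weights $u'_k+\eta_k$, and $b'=b+\sum_{k\notin T}u'_ke_{j_k}$. The shift of $b$ is at most $m^2N\le N^2$ in each coordinate.

Given $i$, the pool and $y_0$, the vectors $b'$ and $\eta'$ are independent and uniform on translated boxes. There are at most $m^s$ choices of $T$, and each pool item is uniform on a set of size at least $|I|$. So Step 3 produces any given tuple of parameters with probability at most
$$m^s|I|^{-s-1}\Delta^{-s}N^{-3N}.$$
Its ratio to the probability of that tuple under $\nu$ is at most
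$$m^s\,(N/|I|)^{s+1}\,(9q^8)^s\,(1+2/N)^N=q^{O(t^2)}.$$
By Step 4, the failure probability under $\nu$ is at least $q^{-O(t^2)}$, for every fixing of the coins. ∎

Theorem 4 gives $t=\Omega(\min\{\sqrt{\log_q(1/\delta)},\log_qN\})$, including when $\delta=0$. Together with Theorem 3, this proves Theorem 1(a).

### 5.3 Consequences for Wavelets

*Proof of Theorem 2(a).* Partition the grid into $N/2^d$ cubes of side 2. Map item $i$ to the $\pm1$ checkerboard on cube $i$, which is a multiple of a vector in both Haar bases. A synopsis sketch then becomes a linear sketch on $N/2^d$ items, with update cost at most $2^dt$. If $i^*$ is dominant, then $E_1$ is at most one ninth of the magnitude of its coefficient. So any one-term synopsis with error at most $2E_1$ must use that coefficient. Apply Theorems 3 and 4. ∎

## 6 Related Work

Wavelet and histogram synopses for turnstile streams originate with Gilbert et al. [11, 10], building on AMS sketches [2]. The GCS [6] made the tradeoff between update and query time explicit. ExpanderSketch [16] finds heavy hitters with high probability, in optimal space, with $O(\log N)$ update time and fast queries. Applied to the standard Haar coefficients, it takes $O(\log^{d+1}N)$ time per update. Our wavelet algorithm has much faster updates, but a larger polynomial dependence on $B$, $1/\epsilon$ and $\log N$ in space and query time. It uses subsampling in the style of [13], range-summable quadratic signs as in [4], and random rounding in the spirit of Saks and Zhou [19].

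The locator of Section 4.2 is a stored version of the adaptive scheme of [12], from which we take both the ratio of two counters and the geometric growth of precision. Price and Woodruff [18] proved that adaptive recovery needs $\Omega(\log\log N)$ real measurements. That bounds the number of reads, and does not constrain a sketch allowed polylogarithmically many. Theorem 3 bounds the number of writes in that case.

The closest lower bounds are those of Larsen, Nelson and Nguyễn [15]. They allow arbitrary nonadaptive updates, a broader class than ours. For heavy hitters, they prove $\Omega(\log N/\log(eS/t))$ deterministically, and $\Omega(\sqrt{\log(1/\delta)/\log(eS/t)})$ for polynomially small $\delta$. We borrow their idea of paying for $\Theta(t)$ items that share the same cells. For linear sketches, Theorem 4 replaces space by query cost in these bounds, and Theorem 1(b) shows that the square root is necessary in general. Alman and Yu [1] use adaptive updates to bypass bounds of [15] on the word RAM. The geometric weights in Lemma 5 follow Do Ba et al. [8], and the maximum-volume basis in Lemma 8 is a barycentric spanner [3].

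## 7 Conclusions

We have determined how many counters a linear sketch must change per update to find a dominant item, given at least polylogarithmic query cost. The result covers deterministic sketches, and randomized sketches with space at least $\min\{1/\delta,N\}^{\Omega(1)}$. For constant failure probability, wavelet synopses in any fixed dimension attain the same update cost efficiently, once the query budget is polynomial in $B$, $1/\epsilon$ and $\log N$.

Three questions remain: the exact tradeoff when $1/\delta$ is superpolynomial in a subpolynomial space budget, efficient decoding in the square-root regime, and a matching upper bound for wavelets in that regime.
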